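# Forecast Combination With an Outlier Penalty: Critical Weights and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large forecast errors can be discouraged by adding a penalty on their occurrence to the usual accuracy losses. Cheng & Yang (2015) showed that $N$ forecasters can be combined over $n$ periods under such a loss at an average cost of order $\varepsilon=(\log N)/n$, provided that the penalty is smoothed and its weight is small. We determine how far these requirements can be relaxed, for symmetric thresholds and candidates whose distance from the conditional mean is bounded by a sufficiently large constant. For arbitrary bounded innovations, their restriction on the weight is exactly sharp. For normal innovations of known variance, the unsmoothed penalty has an explicit critical weight. For every positive weight below it, the minimax cost is asymptotic to $A\varepsilon\sqrt{\log(1/\varepsilon)/\log\log(1/\varepsilon)}$. The constant $A$ is explicit, and an AFTER method based on Hermite polynomials attains it. We also find the minimax order at and above the critical weight, and in all three ranges for double-exponential innovations of known scale.

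*Keywords:* AFTER, Forecast combination, Outlier protection, Minimax lower bound, Non-convex loss

## 1. Introduction

When several forecasts of a variable are available, one hopes to combine them so as to do nearly as well as the best. An oracle inequality makes this precise: the average risk of the combination exceeds that of the best candidate by at most a remainder. For the AFTER scheme of Yang (2004), with $N$ candidates and $n$ periods, the remainder is of order $\varepsilon=(\log N)/n$.

Users often care about the frequency of large errors as well as average accuracy. For this purpose Cheng & Yang (2015) added an outlier indicator to the absolute and squared errors. To retain a remainder of order $\varepsilon$, they replaced the indicator by a continuous surrogate and kept its weight small enough for the loss to be strongly convex. The restriction is severe. For the thresholds in their simulations, it limits the ratio of the outlier weight to the quadratic weight to 0.04, and every positive ratio tried there is larger. They give no lower bounds.

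The role of convexity in combining is well studied. For individual sequences, Haussler et al. (1998) and Vovk (1998) found sharp coefficients of $\log N$ under mixable losses, and Kalnishkan & Vyugin (2008) tied a vanishing remainder to convexity. Stochastic conditions for fast and intermediate rates are given by Audibert (2009) and van Erven et al. (2015). Lecué & Rigollet (2014) and Wintenberger (2017) obtain fast rates from Lipschitz and strong convexity assumptions. The outlier indicator is not Lipschitz: moving a forecast by $\delta$ changes it by an amount whose variance is of order $|\delta|$. Even when the risk is strongly convex, the usual variance argument then gives only $\varepsilon^{2/3}$. To our knowledge, the optimal remainder for this loss has not been determined.

In this paper we find it in three settings, assuming symmetric thresholds and a sufficiently large bound on the candidates' biases. Write

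$$\Lambda=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

Each setting has an explicit critical value of the outlier weight, and Table 1 gives the minimax orders.

*Table 1: Minimax remainder for a positive outlier weight. The innovation law is known in the last two rows.*

| Innovations | Penalty | Below critical | Critical | Above, randomized | Above, non-randomized |
|---|---|---|---|---|---|
| Bounded | Smoothed | $\varepsilon$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $1$ |
| Normal | Exact | $\varepsilon\Lambda^{1/2}$ | $\varepsilon^{2/3}\Lambda^{1/3}$ | $\varepsilon^{1/2}$ | $1$ |
| Double-exponential | Exact | $\varepsilon^{2/3}$ | $\varepsilon^{3/5}$ | $\varepsilon^{1/2}$ | $1$ |

The main result is the entry $\varepsilon\Lambda^{1/2}$, for which we also obtain the exact constant, for every $N\ge2$. Under normal innovations the order $\varepsilon^{2/3}$ can therefore be greatly improved, but no method reaches $\varepsilon$.

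Several of our tools have precedents. Horowitz (1992) smoothed a discontinuous criterion to improve a rate of estimation. Hermite expansions and moment matching are used by Cai & Low (2011), and related logarithmic factors occur for normal mixtures in Kim (2014) and Polyanskiy & Wu (2021). Second-order corrections to exponential weights appear in Wintenberger (2017). Our lower bounds use small perturbations, as in Vovk (1998), together with a posterior-splitting device in the spirit of Horstein (1963).

Section 2 introduces the losses and their critical weights. Section 3 presents the combining method and the theorems, and section 4 concludes. All proofs are in the appendix.

## 2. Outlier Protective Losses and Their Risks

### 2.1. The Exact and Smoothed Losses

Fix $\alpha_1>0$, $\alpha_2\ge0$ and $\gamma>0$. The *exact loss* is

$$L(x)=|x|+\alpha_1x^2+\alpha_2I(|x|\ge\gamma).\tag{1}$$

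For $0<r<1$, the *smoothed loss* replaces the indicator, on $r\gamma\le|x|\le\gamma$, by

$$1-\frac{(\gamma-|x|)^2}{\gamma^2(1-r)^2}.$$

This is the symmetric $L_{210}$-loss of Cheng & Yang (2015), with their scale $m$ absorbed into the parameters. Their Theorem 1 requires

$$\kappa:=\frac{\alpha_2}{\alpha_1\gamma^2(1-r)^2}<1.\tag{2}$$

We write $L$ for whichever loss is under discussion.

### 2.2. Critical Weights

For an innovation $Z$, the risk of a forecast that lies $u$ below the conditional mean is $\rho(u)=EL(u+Z)$. The risk can be convex when the loss is not.

Let $\varphi$ be the standard normal density. For the exact loss and standard normal $Z$,

$$\rho''(u)=2\alpha_1+2\varphi(u)-\alpha_2d(u),\qquad d(u)=(u-\gamma)\varphi(u-\gamma)-(u+\gamma)\varphi(u+\gamma).\tag{3}$$

The even function $d$ is negative at zero, is positive for large $u$, and tends to zero. Hence $\rho$ is convex exactly when $\alpha_2$ is at most

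$$\alpha^*=\min_{u>0:\,d(u)>0}\frac{2\alpha_1+2\varphi(u)}{d(u)}.$$

Denote the minimizer by $u^*$. The appendix shows that it is unique. Since $d\le\varphi(1)$, we have $\alpha^*\ge2\alpha_1/\varphi(1)>8.26\,\alpha_1$ for every $\gamma$.

If $Z$ has density $\frac12\exp(-|z|)$, then $\rho'$ is Lipschitz, $\rho''\ge2\alpha_1$ on $(-\gamma,\gamma)$, and

$$\rho''(u)=2\alpha_1-(\alpha_2\sinh\gamma-1)\exp(-|u|),\qquad |u|>\gamma.\tag{4}$$

The critical weight is now $\alpha^\dagger=\{1+2\alpha_1\exp(\gamma)\}/\sinh\gamma$.

In both cases $\rho$ is even and strictly increasing on $[0,\infty)$. Other known scales reduce to these cases by a change of units.

## 3. Optimal Forecast Combination Under an Outlier Penalty

### 3.1. The Minimax Remainder

Let $y_t=\mu_t+Z_t$ for $1\le t\le n$. The conditional mean $\mu_t$ and the candidate forecasts $\hat y_{j,t}$, $1\le j\le N$, are determined before period $t$. A combining procedure sees the past observations and the past and current forecasts, and outputs $\hat y_t^*$. It does not see $\mu_t$.

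**Condition 1:** $|\hat y_{j,t}-\mu_t|\le\tau$ for all $j$ and $t$.

We pair this with one of three conditions on the law of $Z_t$ given the past. Each implies the tail condition of Cheng & Yang (2015).

**Condition 2B:** The law has mean zero and is supported on $[-2\gamma,2\gamma]$.

**Condition 2N:** The law is standard normal.

**Condition 2D:** The law has density $\frac12\exp(-|z|)$.

The remainder of a procedure is

$$\frac1n\sum_{t=1}^nEL(y_t-\hat y_t^*)-\min_{j}\frac1n\sum_{t=1}^nEL(y_t-\hat y_{j,t}).$$

Let $R^{\rm det}$ be the infimum, over non-randomized procedures, of its supremum over processes satisfying the conditions. Define $R^{\rm ran}\le R^{\rm det}$ in the same way, allowing randomization independent of the process. Procedures may depend on $n$, $N$, $\tau$ and the loss.

A statement about $R$ applies to both quantities. Limits are taken as $\varepsilon\to0$, uniformly over $n$ and $N\ge2$. Constants may depend on $\tau$ and the loss.

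### 3.2. The Smoothed Loss

**Theorem 1.** *Consider the smoothed loss under Conditions 1 and 2B, with $\tau\ge2\gamma$. If $0\le\kappa\le1$, then*

$$R\asymp\min\Big\{\frac{\varepsilon}{1-\kappa},\sqrt\varepsilon\Big\},$$

*with constants independent of $\kappa$ and with $\varepsilon/0=\infty$. If $\kappa>1$, then $R^{\rm ran}\asymp\sqrt\varepsilon$ and $R^{\rm det}\asymp1$.*

**Remarks:**

1. Under tail conditions alone, no procedure can weaken restriction (2), even to $\kappa\le1$.
2. For $\kappa>1$, the lower bound covers the point forecasts of both versions of the $L_{210}$-AFTER. Theorem 2 of Cheng & Yang (2015) allows any weight, but it concerns the Kullback–Leibler risk of a density forecast, so there is no conflict.

### 3.3. Hermite-AFTER

We allow the loss $M$ used in the weights to differ from the evaluation loss $L$. Take $\lambda>0$, $\theta\ge0$ and $0<\eta\le1$, and put $\psi(x)=\max\{-\eta,\min(x,\eta)\}$. Starting from $W_{j,1}=1/N$, set

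$$\hat y_t^*=\sum_jW_{j,t}\hat y_{j,t},\qquad W_{j,t+1}\propto W_{j,t}\exp\{-\psi(\lambda\ell_{j,t})\},\tag{5}$$

$$\ell_{j,t}=M(y_t-\hat y_{j,t})-M(y_t-\hat y_t^*)-\theta(\hat y_{j,t}-\hat y_t^*)^2.$$

With the smoothed loss as $M$, $\theta=0$ and no clipping, this is the $L_{210}$-AFTER.

Let $H_k$ be the Hermite polynomials orthonormal with respect to $\varphi$. For $b>0$ define the odd polynomial

$$G_{K,b}(x)=\varphi(b)\sum_{k=0}^K\{H_k(b)-H_k(-b)\}H_k(x).$$

Put $a=1+\eta$ and $K=\lceil a^2\Lambda\rceil$. The *Hermite-AFTER* is (5) with

$$M(x)=|x|+\alpha_1x^2+\alpha_2\int_0^xD(w)\,dw,\qquad D(x)=aG_{K,a\gamma}(ax)\exp\Big\{-\frac{(a^2-1)(x^2-\gamma^2)}2\Big\}.\tag{6}$$

This surrogate is chosen to reproduce differences of outlier probabilities accurately after averaging over a normal innovation.

**Theorem 2.** *Consider the exact loss under Conditions 1 and 2N.*

*(i) If $0<\alpha_2<\alpha^*$ and $\tau>0$, then*

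$$R=(1+o(1))\,A\,\varepsilon\sqrt\Lambda,\qquad A=\frac{\alpha_2^2}{\pi}\max_{|u|\le\tau}\frac{\varphi(u-\gamma)+\varphi(u+\gamma)}{\rho''(u)}.$$

*(ii) If $\alpha_2=\alpha^*$ and $\tau\ge2u^*$, then $R\asymp\varepsilon^{2/3}\Lambda^{1/3}$.*

*(iii) If $\alpha_2>\alpha^*$ and $\tau\ge2u^*$, then $R^{\rm ran}\asymp\sqrt\varepsilon$ and $R^{\rm det}\asymp1$.*

*A suitably tuned Hermite-AFTER attains the upper bounds in (i) and (ii).*

**Remarks:**

1. Any positive weight in (i) rules out a remainder $O(\varepsilon)$, even with two candidates. The derivative of the risk involves the predictive density at the two thresholds. Since $\mu_t$ is unknown, that density is in effect a normal mixture, and estimating its values costs the factor $\sqrt\Lambda$.
2. For the smoothed loss under Conditions 1 and 2N, $R=O(\varepsilon)$ whenever $\alpha_2<2\alpha_1/\varphi(1)$. For $\gamma=2$ and $r=0.9$, this range is more than 200 times as wide as (2).
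3. Suppose that the normal innovations have unknown, predictable standard deviations in a fixed interval $[1,\bar\sigma]$. For the exact loss with $\alpha_2<\alpha^*$, we still have $R=O(\varepsilon\sqrt{\log(1/\varepsilon)})$. We do not prove that this last order is sharp.

### 3.4. Double-Exponential Innovations

When the innovation density has a corner, the exact penalty costs a power of $\varepsilon$.

**Theorem 3.** *Consider the exact loss under Conditions 1 and 2D, with $\tau>2\gamma$. Then $R\asymp\varepsilon^{2/3}$ if $0<\alpha_2<\alpha^\dagger$, and $R\asymp\varepsilon^{3/5}$ if $\alpha_2=\alpha^\dagger$. If $\alpha_2>\alpha^\dagger$, then $R^{\rm ran}\asymp\sqrt\varepsilon$ and $R^{\rm det}\asymp1$.*

The appendix proves the three theorems and Remarks 2 and 3 above.

## 4. Conclusion

For symmetric thresholds and sufficiently large $\tau$, the restriction of Cheng & Yang (2015) is the best possible when only the tails of the innovations are controlled. With normal or double-exponential innovations, convexity of the risk sets the limit. Beyond that limit, a vanishing remainder requires randomization.

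Smoothing the indicator also has statistical consequences. Below the critical weight, removing the smoothing costs a slowly growing factor under normal innovations and a polynomial factor under double-exponential ones. These conclusions are asymptotic and concern the worst case. Asymmetric thresholds and the finite-sample tuning of the Hermite-AFTER remain to be studied.

## Appendix

Positive constants $c$ and $C$ may change from line to line. An innovation law is *admissible* if the condition in force allows it.

### A.1. Upper Bounds

For an admissible $Z$ with risk $\rho$, and $u,v\in[-\tau,\tau]$, put

$$\delta=u-v,\qquad \Delta=M(u+Z)-M(v+Z),\qquad \ell=\Delta-\theta\delta^2,\qquad X=\psi(\lambda\ell)/\lambda.$$

Let $B=\rho(u)-\rho(v)-\rho'(v)\delta$, using the right derivative if needed.

We use two elementary facts. First, $|X|\le|\ell|$, and if $\ell=U+V$ with $\lambda|U|\le\eta/2$, then

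$$|X-\ell|\le\lambda^{-1}(\lambda|V|-\eta/2)_+\le\lambda V^2/(2\eta).\tag{7}$$

Second, suppose that $\rho'$ is Lipschitz and $\rho''(x)\ge c\,\mathrm{dist}(x,\{-z,z\})^k$ almost everywhere on $[-\tau,\tau]$. Then

$$B\ge c|\delta|^{k+2}.\tag{8}$$

Indeed, $B=\int_v^u(u-x)\rho''(x)\,dx$. In the half of the interval nearer to $v$, a set of length at least $|\delta|/4$ is at distance at least $|\delta|/16$ from both $z$ and $-z$.

**Lemma 1.** *Suppose that, for all admissible $Z$ and all $u,v\in[-\tau,\tau]$,*

$$\big|EX-\{\rho(u)-\rho(v)-\theta\delta^2\}\big|\le\theta\delta^2+\zeta,\tag{9}$$

$$\tfrac12\lambda\exp(\eta)EX^2+2\theta\delta^2\le B+\zeta.\tag{10}$$

*Then procedure (5) has remainder at most $\varepsilon/\lambda+3\zeta$.*

*Proof.* For $|x|\le\eta$ we have $\exp(-x)\le1-x+\frac12\exp(\eta)x^2$. Hence (9) and (10) give

$$E\exp(-\lambda X)\le1-\lambda\rho'(v)\delta+2\lambda\zeta.$$

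In period $t$, apply this conditionally on the past with $u_j=\mu_t-\hat y_{j,t}$ and $v=\mu_t-\hat y_t^*$. Write $X_{j,t}$ for the resulting variables. Since $\sum_jW_{j,t}(u_j-v)=0$, the normalizer $\Gamma_t=\sum_jW_{j,t}\exp(-\lambda X_{j,t})$ satisfies $E\log\Gamma_t\le2\lambda\zeta$.

For every $j$, telescoping gives

$$\sum_t\log\Gamma_t\ge-\log N-\lambda\sum_tX_{j,t}.$$

Thus $-n^{-1}\sum_tEX_{j,t}\le\varepsilon/\lambda+2\zeta$. Finally, (9) gives $\rho(v)-\rho(u)\le-EX+\zeta$. ∎

**Lemma 2.** *Let $1\le S\le1/\varepsilon$. Suppose that, for all admissible $Z$ and all $u,v\in[-\tau,\tau]$,*

$$|E\Delta-\rho(u)+\rho(v)|\le C\sqrt\varepsilon|\delta|,\qquad E\Delta^2\le CS\delta^2,\qquad B\ge c|\delta|^p.$$

*Then (5) can be tuned to have remainder $O(\varepsilon S)$ if $p=2$, and $O((\varepsilon S)^{2/3})$ if $p=4$.*

*Proof.* Take $\eta=1$ and $0<\theta\le1$, so that $E\ell^2\le C_1S\delta^2$ for some constant $C_1$. Put $\lambda=\theta/(C_1S)$. By (7) with $U=0$, $E|X-\ell|\le\theta\delta^2/2$. Also $C\sqrt\varepsilon|\delta|\le\theta\delta^2/2+O(\varepsilon/\theta)$. Thus (9) holds with $\zeta=O(\varepsilon/\theta)$.

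The left side of (10) is at most $4\theta\delta^2$. For $p=2$, take $\theta$ to be a small constant. For $p=4$, use $4\theta\delta^2\le B+O(\theta^2)$ and take $\theta=(\varepsilon S)^{1/3}$. Now apply Lemma 1. ∎

### A.2. Lower Bounds

**Lemma 3.** *Let $P_s$, $|s|\le1$, be probability laws that are affine in $s$. Suppose that each is a mixture of laws of $\mu+Z$ with $Z$ admissible and $|\mu|\le\tau_1$. Put $F_s(x)=\int L(y-x)\,dP_s(y)$. Suppose that there are $g,\iota>0$ and forecasts $x(s)$ with $|x(s)|\le\tau-\tau_1$ such that*

$$\mathrm{KL}(P_s\|P_0)\le\iota s^2,\qquad F_s(x(s))\le\inf_xF_0(x)-gs^2.$$

*Then, for every $0<\omega<1$,*

$$R^{\rm ran}\ge g\min\{c_\omega,\ \omega\varepsilon/\iota\},$$

*where $c_\omega>0$ depends only on $\omega$.*

*Proof.* Draw $J$ uniformly from $\{1,\dots,N\}$. Before period $t$, let $(w_j)$ be its posterior distribution given $y_1,\dots,y_{t-1}$. Choose a set $\mathcal B_t$ of candidates whose posterior mass $w$ maximizes $w(1-w)$. Averaging over all subsets shows that

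$$w(1-w)\ge\tfrac14\Big(1-\sum_jw_j^2\Big)\ge\tfrac14\big(1-\max_jw_j\big).\tag{11}$$

Set $s_{j,t}=I(j\in\mathcal B_t)-w$ and $\hat y_{j,t}=x(s_{j,t})$, and draw $y_t$ from $P_{s_{J,t}}$.

The forecasts are functions of past observations. Given those observations, $s_{J,t}$ has mean zero and second moment $w(1-w)$, so $y_t$ has law $P_0$. Every procedure therefore has expected loss at least $\inf F_0$ in each period. Its average excess over candidate $J$ is at least $gV/n$, where $V=\sum_tEs_{J,t}^2$.

By the chain rule, the mutual information between $J$ and $(y_1,\dots,y_n)$ is at most $\iota V$. If $\iota V\ge\omega\log N$, then $V/n\ge\omega\varepsilon/\iota$. Otherwise, the conditional entropy of $J$ is at least $(1-\omega)\log N$ before every period. Put $e_t=E(1-\max_jw_j)$, and let $h_2$ be the binary entropy in bits. Fano's inequality gives $1-\omega\le h_2(e_t)+e_t$. Hence $e_t\ge4c_\omega$ for some $c_\omega>0$, and (11) gives $V/n\ge c_\omega$.

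Finally, generate the mixture components with independent auxiliary uniform variables. The bound just proved is an average over $J$ and these variables. Each fixed choice of them defines an admissible process, with $\mu_t$ a function of past observations. The worst case is at least the average. ∎

**Lemma 4.** *Suppose that an admissible $Z$ has a continuous, even risk $\rho$, strictly increasing on $[0,\infty)$, with $\rho''(z)<0$ for some $0<z\le\tau/2$. Then $R^{\rm det}\asymp1$ and $R^{\rm ran}\asymp\sqrt\varepsilon$.*

*Proof.* The even function $F_0(x)=\{\rho(z-x)+\rho(z+x)\}/2$ increases for $x\ge z$ and has $F_0''(0)<0$. It therefore has global minimizers $\pm\xi$ with $0<\xi\le z$ and $F_0(\xi)<\rho(z)$.

Against a non-randomized procedure, use the candidates $\xi$ and $-\xi$, repeated if $N>2$. Set $\mu_t=-z$ if $\hat y_t^*\ge0$, and $\mu_t=z$ otherwise. The procedure has risk at least $\rho(z)$, while the risks of the two candidates average to $F_0(\xi)$. Thus $R^{\rm det}\ge c$. Following any one candidate gives $R^{\rm det}\le C$.

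For randomized procedures, let $P_s$ mix the laws of $\pm z+Z$ with probabilities $(1\pm s\sqrt\varepsilon)/2$. By data processing, $\mathrm{KL}(P_s\|P_0)\le\varepsilon s^2$. Take $x(s)=\xi$ for $s\ge0$ and $x(s)=-\xi$ otherwise. Then

$$F_s(x(s))=F_0(\xi)-\tfrac12|s|\sqrt\varepsilon\{\rho(z+\xi)-\rho(z-\xi)\}.$$

Since $|s|\ge s^2$, Lemma 3 gives $R^{\rm ran}\ge c\sqrt\varepsilon$.

For the upper bound, draw candidate $j$ with probability proportional to $\exp\{-\lambda\sum_{i<t}L(y_i-\hat y_{j,i})\}$. The candidates' losses are non-negative with bounded second moments. Using $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ and telescoping as in Lemma 1, the remainder is at most $\varepsilon/\lambda+C\lambda$. Take $\lambda=\sqrt\varepsilon$. ∎

Theorems 2 and 3 use the following instance of Lemma 3. Let $f$ be the innovation density and let $\chi_z$ denote unit mass at $z$. For an odd signed measure $\nu$ with total variation $\|\nu\|\le1$, put

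$$\pi_0=|\nu|+(1-\|\nu\|)\frac{\chi_z+\chi_{-z}}2,\qquad p_0=f*\pi_0,\qquad q=f*\nu.\tag{12}$$

Let $P_s$ have density $p_0+sq$, which is the mixture over the probability measure $\pi_0+s\nu$. If $\rho$ is convex, symmetry gives $\inf F_0=F_0(0)$.

For the exact loss, $F_s=F_0+sT$, where $T(x)=\int\rho(\mu-x)\,d\nu(\mu)$. We have $T(0)=0$ and

$$T'(x)=-\alpha_2\{q(x+\gamma)-q(x-\gamma)\}-\int\{\mathrm{sgn}(y-x)+2\alpha_1(y-x)\}q(y)\,dy.\tag{13}$$

With $\Psi(x)=(1+x)\log(1+x)-x\le x^2$,

$$\mathrm{KL}(P_s\|P_0)=\int p_0\Psi(sq/p_0)\le s^2\int q^2/p_0.\tag{14}$$

### A.3. Proof of Theorem 1

The function $L(x)-\alpha_1(1-\kappa)x^2$ is convex, and it is affine on each of $[r\gamma,\gamma]$ and $[-\gamma,-r\gamma]$. Put $z=(1+r)\gamma/2$. For $\kappa>1$, apply Lemma 4 with $Z=0$.

Let $\kappa\le1$. Use (5) with $M=L$, $\theta=0$ and $\eta=1$. Uniformly in $\kappa$, we have $|\Delta|\le C|\delta|$ and $B\ge\alpha_1(1-\kappa)\delta^2$. No clipping occurs for small $\lambda$. Lemma 1 applies with $\lambda=c\sqrt\varepsilon$ and $\zeta=C\lambda$. If $\kappa<1$, it also applies with $\lambda=c(1-\kappa)$ and $\zeta=0$. This proves the upper bound.

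For the lower bound, let $P_s$ put mass $(1\pm s\sqrt\varepsilon)/2$ at $\pm z$. Its mean is at most $\gamma$ in absolute value, its centered version is admissible, and we may take $\iota=\varepsilon$. By convexity, $\inf F_0=F_0(0)$.

Since $L(z+x)-L(z-x)\ge2x$ for $0\le x\le z$,

$$F_0(0)-F_s(s\xi)\ge s^2\{\sqrt\varepsilon\,\xi-\alpha_1(1-\kappa)\xi^2\},\qquad 0\le\xi\le(1-r)\gamma/2.$$

Take $\xi=\min\{(1-r)\gamma/2,\ \sqrt\varepsilon/(2\alpha_1(1-\kappa))\}$ and apply Lemma 3 with $g=\sqrt\varepsilon\,\xi/2$. ∎

### A.4. Proof of Theorem 2

Part (iii) is Lemma 4 with $z=u^*$. For the other parts we use the classical asymptotic formula (Szegő, 1975, section 8.22): uniformly on compact sets,

$$H_k(x)\sqrt{\varphi(x)}=\pi^{-1/2}k^{-1/4}\big\{\cos\big(x\sqrt{k+1/2}-k\pi/2\big)+o(1)\big\}.\tag{15}$$

**Lemma 5.** *Fix $b>0$. For polynomials $P$ of degree at most $K$,*

$$\int PG_{K,b}\,\varphi=\varphi(b)\{P(b)-P(-b)\}.$$

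*For every bounded continuous function $w$, as $K\to\infty$,*

$$K^{-1/2}\int wG_{K,b}^2\,\varphi\longrightarrow\frac{\varphi(b)}\pi\{w(b)+w(-b)\}.$$

*Proof.* The first claim follows from orthonormality.

Put $Q(x)=\sum_{k\le K}H_k(b)H_k(x)$. Consecutive phases in (15) differ by $-\pi/2+o(1)$, so their squared cosines sum to $1+o(1)$. Hence

$$\int Q^2\varphi=\sum_{k\le K}H_k(b)^2\sim\frac{\sqrt K}{\pi\varphi(b)}.$$

The Christoffel–Darboux identity states that

$$(x-b)Q(x)=\sqrt{K+1}\,\{H_K(b)H_{K+1}(x)-H_{K+1}(b)H_K(x)\}.$$

Together with (15), it gives $K^{-1/2}Q^2\le C(H_K^2+H_{K+1}^2)/(x-b)^2$. For fixed $0<t_1<t_2$, the integral of this bound against $\varphi$ is $O(K^{-1/2})$ over $t_1\le|x-b|\le t_2$, and is at most $C/t_2^2$ over $|x-b|>t_2$.

Thus the measure $K^{-1/2}Q^2\varphi\,dx$ concentrates at $b$. Finally, $G_{K,b}(x)=\varphi(b)\{Q(x)-Q(-x)\}$. The cross term in its square is negligible, by the Cauchy–Schwarz inequality on each half-line. ∎

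**Step 1: Properties of the surrogate.** Fix $\eta$, and take $a$, $K$ and $D$ from (6). We have

$$D(x)^2\varphi(x-u)=a^2G_{K,a\gamma}(ax)^2\varphi(ax)\,w_u(x),$$

$$w_u(x)=\frac{\varphi(x-u)}{\varphi(ax)}\exp\{-(a^2-1)(x^2-\gamma^2)\}.$$

Since $a>1$, the functions $w_u$, $|u|\le\tau$, decay at a Gaussian rate and form a compact family in the supremum norm. Lemma 5 therefore gives, uniformly in $|u|\le\tau$,

$$ED(u+Z)^2=(1+o(1))\frac{a^2\sqrt\Lambda}\pi\{\varphi(u-\gamma)+\varphi(u+\gamma)\}.\tag{16}$$

The contribution from outside any fixed neighborhood of $\{-\gamma,\gamma\}$ is $o(\sqrt\Lambda)$. Put $D_1(x)=D(x)I(|x|\le\gamma+1)$ and $D_2=D-D_1$. Then

$$\sup_{|u|\le\tau}ED_2(u+Z)^2=o(\sqrt\Lambda),\qquad\int|D_1|=o(\Lambda^{1/4}).\tag{17}$$

For the second statement, apply Cauchy–Schwarz separately on an arbitrarily small neighborhood of $\{-\gamma,\gamma\}$ and on the rest of $[-\gamma-1,\gamma+1]$.

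A change of variables in Lemma 5 gives $\int PD\varphi=\varphi(\gamma)\{P(\gamma)-P(-\gamma)\}$ for $\deg P\le K$. Take $P$ to be the Taylor polynomial of $\exp(ux)$. Its error is at most $(\tau|x|)^{K+1}\exp(\tau|x|)/(K+1)!$, which is bounded by $C^K/\sqrt{K!}$ both in $L^2(\varphi)$ and at $\pm\gamma$.

Now $\varphi(x-u)=\varphi(x)\exp(ux-u^2/2)$ and $\int D^2\varphi=O(\sqrt K)$. Hence

$$\big|ED(u+Z)-\{\varphi(u-\gamma)-\varphi(u+\gamma)\}\big|\le C^K/\sqrt{K!}=\varepsilon^{a^2/2+o(1)}.$$

The expression in braces is the derivative of $\Pr(|u+Z|\ge\gamma)$. Integrating from $v$ to $u$ shows that, for small $\varepsilon$,

$$|E\Delta-\rho(u)+\rho(v)|\le\sqrt\varepsilon\,|\delta|.\tag{18}$$

**Step 2: Upper bound in (i).** Let $\rho_0=\min_{[-\tau,\tau]}\rho''>0$. Fix $0<\eta<1$, and choose

$$\theta=\frac{\eta\rho_0}4,\qquad\lambda=\frac{1-\eta}{\exp(\eta)\,a^3A\sqrt\Lambda}.$$

Since $B\ge\rho_0\delta^2/2$, we have $2\theta\delta^2\le\eta B$.

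Write $\ell=U+V$, where $U=\alpha_2\int_v^uD_1(w+Z)\,dw$. By (17), uniformly in $u$ and $v$,

$$|U|\le o(\Lambda^{1/4}),\qquad EV^2\le o(\sqrt\Lambda)\,\delta^2.$$

Thus (7) gives $E|X-\ell|\le o(1)\delta^2$. Together with (18), this proves (9) with $\zeta=\varepsilon/(2\theta)$.

By Cauchy–Schwarz, (16) and the definition of $A$,

$$EU^2\le(a^2+o(1))A\sqrt\Lambda\,\delta^2\max\rho'',$$

where the maximum is taken between $u$ and $v$. By uniform continuity, there is $\delta_0>0$ such that $\delta^2\max\rho''\le2(1+\eta/2)B$ whenever $|\delta|\le\delta_0$. For $|\delta|>\delta_0$, the bound on $|U|$ gives $EU^2\le o(\sqrt\Lambda)B$.

In both cases, for small $\varepsilon$,

$$EX^2\le E\ell^2\le2a^3A\sqrt\Lambda\,B.$$

This proves (10). Lemma 1 bounds the remainder by

$$\frac{\exp(\eta)(1+\eta)^3}{1-\eta}A\varepsilon\sqrt\Lambda+\frac{3\varepsilon}{2\theta}.$$

Letting $\eta$ decrease to zero sufficiently slowly proves the upper bound.

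**Step 3: Upper bound in (ii).** Expanding (3) gives

$$\frac{\rho''(u)}{\varphi(u)}=\sum_{k\ge0}c_k\frac{(\gamma u)^{2k}}{(2k)!},$$

$$c_k=2I(k=0)+2\alpha_1\sqrt{2\pi}\,\frac{(2k-1)!!}{\gamma^{2k}}+2\alpha_2\exp(-\gamma^2/2)\Big(\gamma-\frac{2k}\gamma\Big).$$

The first term is convex in $k$, the second is log-convex, and the third is affine. Thus $(c_k)$ is convex and has at most two sign changes.

Descartes' rule for entire power series bounds the number of positive zeros, counted with multiplicity, by the number of sign changes of the coefficients (Pólya & Szegő, 1976, Part V, chapter 1). At $\alpha_2=\alpha^*$ we have $\rho''\ge0$ and $\rho''(0)>0$. Its only zeros are therefore $\pm u^*$, and both are double.

By (8), $B\ge c\delta^4$. By (16) and (18), Lemma 2 applies with $S=\sqrt\Lambda$ and $p=4$.

**Step 4: The perturbation.** Fix $0<\omega<1$ and $0\le z<\tau$. Now let $K=\lfloor\omega\Lambda\rfloor$ and $G=G_{K,\gamma}=\sum_{k\le K}g_kH_k$. Lemma 5 gives

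$$\Sigma:=\int G^2\varphi=\varphi(\gamma)\{G(\gamma)-G(-\gamma)\}\sim\frac{2\varphi(\gamma)}\pi\sqrt K.\tag{19}$$

Let $\nu_1$ be the signed measure on $[-\tau/2,\tau/2]$ whose density is a polynomial of degree at most $2K$ and whose moments are

$$\int\mu^k\,d\nu_1=\begin{cases}g_k\sqrt{k!},&0\le k\le K,\\0,&K<k\le2K.\end{cases}$$

Expand its density in the orthonormal Legendre polynomials of that interval. For each of these up to degree $2K$, the monomial coefficients have absolute sum at most $C^K$. Since $|g_k|\le\sqrt\Sigma$, it follows that $\|\nu_1\|\le C^K\sqrt{K!}$. The prescribed even moments vanish, so $\nu_1$ is odd.

The generating function $\varphi(y-\mu)=\varphi(y)\sum_k\mu^kH_k(y)/\sqrt{k!}$ gives $\varphi*\nu_1=\varphi\,(G+\mathcal E)$. The Hermite coefficients of $\mathcal E$ have absolute sum at most

$$\|\nu_1\|\sum_{k>2K}\frac{\tau^k}{\sqrt{k!}}\le\frac{C^K}{\sqrt{K!}}.$$

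Hence $\mathcal E\to0$ in $L^2(\varphi)$ and, by (15), at $\pm\gamma$.

Use (12) with $\nu=h\nu_1$, where $0<h\le\sqrt\varepsilon$. Then

$$\|\nu\|\le\varepsilon^{(1-\omega)/2-o(1)}\to0.\tag{20}$$

Put $\bar p(y)=\{\varphi(y-z)+\varphi(y+z)\}/2$. We have $p_0\ge(1-o(1))\bar p$, and $\varphi/\bar p$ is bounded and continuous. By Lemma 5,

$$\int q^2/p_0\le(1+o(1))\,h^2\Sigma\,\varphi(\gamma)/\bar p(\gamma),$$

and the region $|y|>\gamma+1$ contributes $o(h^2\Sigma)$. On $|y|\le\gamma+1$, $q/p_0\to0$ uniformly by (20). Since $\Psi(x)\sim x^2/2$ at zero, (14) allows us to take

$$\iota=(\tfrac12+o(1))\,h^2\Sigma\,\varphi(\gamma)/\bar p(\gamma).\tag{21}$$

At $x=0$, the integral in (13) is $O(h\sqrt\Sigma)$ by Cauchy–Schwarz. Thus (19) gives

$$\beta:=-T'(0)\sim\alpha_2h\Sigma.$$

The second and fourth derivatives of $\rho$ are bounded. Taylor's theorem and symmetry therefore give, for $|s|\le1$,

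$$F_s(x)-F_0(0)\le-s\beta x+\tfrac12\rho''(z)x^2+C(\|\nu\|x^2+x^4).\tag{22}$$

The forecasts chosen below tend to zero. They satisfy the requirement of Lemma 3 with $\tau_1=\max(z,\tau/2)$.

**Step 5: Lower bound in (i).** Take $h=\sqrt\varepsilon$ and $x(s)=s\beta/\rho''(z)$. By (22), we may take $g=(1-o(1))\beta^2/(2\rho''(z))$. Since $\varepsilon/\iota\to0$, Lemma 3, (19) and (21) give

$$R^{\rm ran}\ge\frac{\omega\varepsilon g}\iota=(1+o(1))\,\omega^{3/2}\,\frac{\alpha_2^2}\pi\,\frac{\varphi(z-\gamma)+\varphi(z+\gamma)}{\rho''(z)}\,\varepsilon\sqrt\Lambda.$$

Let $\omega\uparrow1$ and take the supremum over $z<\tau$.

**Step 6: Lower bound in (ii).** Take $z=u^*$, $\omega=1/4$ and $h^2=\varepsilon/\Sigma$. Then $\rho''(z)=0$, $\iota\asymp\varepsilon$ and $\beta\asymp\sqrt\varepsilon\,\Lambda^{1/4}$. By (20), $\|\nu\|\le\varepsilon^{3/8-o(1)}=o(\beta^{2/3})$.

With $x(s)=c\,s\beta^{1/3}$ for small $c$, (22) gives $g\asymp\beta^{4/3}\asymp\varepsilon^{2/3}\Lambda^{1/3}$. Lemma 3 completes the proof. ∎

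*Proof of Remark 2.* The smoothed indicator is an average of exact indicators with different thresholds. Hence (3) gives $\rho''\ge2\alpha_1-\alpha_2\varphi(1)>0$. Apply Lemma 2 with $M=L$, $S=1$ and $p=2$. ∎

*Proof of Remark 3.* Increasing the variance convolves $\rho''$ with a normal law, which preserves its positive lower bound on the real line. In (6), replace $D$ by $k(x-\gamma)-k(x+\gamma)$, where $k(x)=\sin(\Omega x)/(\pi x)$ and $\Omega=\sqrt{\log(1/\varepsilon)}$.

By Fourier inversion, $ED(u+Z)$ differs from the derivative of $\Pr(|u+Z|\ge\gamma)$ by at most $C\int_\Omega^\infty\exp(-x^2/2)\,dx=O(\sqrt\varepsilon)$. Also $ED(u+Z)^2\le C\int k^2=O(\Omega)$. Apply Lemma 2 with $S=\Omega$ and $p=2$. ∎

### A.5. Proof of Theorem 3

If $\alpha_2>\alpha^\dagger$, then (4) is negative just above $\gamma$, and Lemma 4 applies.

Otherwise, put $p=2$ if $\alpha_2<\alpha^\dagger$ and $p=3$ if $\alpha_2=\alpha^\dagger$. In the first case $\rho''$ is bounded away from zero. In the second, $\rho''(u)=2\alpha_1\{1-\exp(\gamma-|u|)\}$ for $|u|>\gamma$, and (8) applies with $k=1$. Thus $B\ge c|\delta|^p$ in both cases.

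**Upper bound.** Use (5) with $M=L$, $\eta=1$ and $\theta\le1$. Write $\ell=U+V$, where $U$ is the contribution of the indicators. Then $|U|\le\alpha_2$, $EU^2\le C|\delta|$ and $EV^2\le C_1\delta^2$.

For small $\lambda$, take $\theta=C_1\lambda$. By (7), condition (9) holds for any $\zeta\ge0$. The left side of (10) is at most

$$C\lambda|\delta|\le B+O(\lambda^{p/(p-1)}).$$

Lemma 1 with $\lambda=\varepsilon^{(p-1)/(2p-1)}$ gives a remainder $O(\varepsilon^{p/(2p-1)})$.

**Lower bound.** Put $h=\varepsilon^{1/(2p-1)}$. Set $w=1/9$ if $p=2$ and $w=h$ if $p=3$. The signed measure

$$\sigma_b=2\cosh(h)\chi_b-\chi_{b-h}-\chi_{b+h}$$

satisfies $(f*\sigma_b)(y)=\sinh\{(h-|y-b|)_+\}$.

Use (12) with $\nu=w(\sigma_\gamma-\sigma_{-\gamma})$ and $z=\gamma+h$. For small $h$, $\|\nu\|\le9w\le1$, and $p_0$ is bounded away from zero on the support of $q$. By (14), we may take $\iota=Cw^2h^3\asymp\varepsilon$.

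For $|x|\le h/2$, we have $q(x+\gamma)-q(x-\gamma)\ge wh$, while the integral in (13) is $O(wh^2)$. Hence $T'(x)\le-\alpha_2wh/2$ for small $h$.

On the same interval, $F_0''\le Cw$. For $p=2$, this holds because $\rho''$ is bounded. For $p=3$, the atoms at $\pm(\gamma+h)$ contribute $O(h)$, and the remaining mass is $O(h)$.

Taking $x(s)=c_1hs$ with $c_1\le1/2$ sufficiently small gives

$$F_0(0)-F_s(x(s))\ge(\alpha_2c_1/2-Cc_1^2)\,wh^2s^2\ge c\,wh^2s^2.$$

Lemma 3 with $\tau_1=\gamma+h$ yields $R^{\rm ran}\ge c\,wh^2\asymp\varepsilon^{p/(2p-1)}$. ∎
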